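\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newcommand{\bbE}{\mathbb{E}}
\newcommand{\bbP}{\mathbb{P}}
\DeclareMathOperator{\var}{Var}

\title{Estimating the mean with bounded relative standard deviation\\ using two parabolas}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Let $X$ be a nonnegative random variable whose standard deviation is at most $c$ times its mean. M.~Huber showed that $\lceil 2(c^2\epsilon^{-2}+1)(1-\epsilon^2)^{-1}\ln(2/\delta)\rceil$ samples determine the mean to within relative error $\epsilon$, except with probability $\delta$. We give a short proof that rests on one application of the Cauchy--Schwarz inequality, followed by Markov's inequality. It needs no influence function, no case analysis, and no balancing of tails. The same argument lowers the number of samples to $\lceil 2\ln(2/\delta)/\ln(1+\epsilon^2/c^2)\rceil$.
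\end{abstract}

\section{Introduction}

Monte Carlo algorithms for counting problems, volumes, and partition functions often end with the same task. Independent copies $X_1,X_2,\ldots$ of a random variable $X\ge0$ can be generated, and the unknown mean $\mu>0$ of $X$ is the answer being sought. All that is known about $X$ is a constant $c$ with $\var(X)\le c^2\mu^2$. Samples are expensive, so the aim is to meet the following standard with few of them. Throughout, $\epsilon$ and $\delta$ lie in $(0,1)$.

\begin{definition}
An estimate $\hat\mu$ is an \emph{$(\epsilon,\delta)$-randomized approximation scheme}, or \emph{$(\epsilon,\delta)$-ras}, when $\bbP(|\hat\mu/\mu-1|>\epsilon)\le\delta$.
\end{definition}

With the sample average, Chebyshev's inequality asks for $c^2\epsilon^{-2}\delta^{-1}$ samples. For normal data, about $2c^2\epsilon^{-2}\ln(2/\delta)$ are enough. Building on the $M$-estimator of Catoni~\cite{catoni}, Huber~\cite{huber17} reached the normal count to leading order for every distribution. In Theorem~1 of~\cite{huber19} he sharpened the count to
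\begin{equation}\label{EQN:huber}
\left\lceil 2(c^2\epsilon^{-2}+1)(1-\epsilon^2)^{-1}\ln(2/\delta)\right\rceil .
\end{equation}

His proof of~\eqref{EQN:huber}, which is the only one we know of, has four stages. A piecewise cubic influence function is placed between two logarithmic envelopes, by calculus on three intervals. Continuity and monotonicity reduce the location of the roots of an estimating equation to its signs at $(1\pm\epsilon)\mu$. A Chernoff bound and a moment calculation are carried out at each of these two points. Finally, a scale parameter is chosen to make the two bounds agree.

Here we use a different estimate, read directly from a product of quadratic functions of the samples. This brings two gains.
\begin{enumerate}
\item Of the four stages, only Markov's inequality for a product remains, and it is applied only at the true mean. The rest is replaced by the Cauchy--Schwarz inequality in $\mathbb{R}^2$.
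\item The factor $(1-\epsilon^2)^{-1}$ in~\eqref{EQN:huber} disappears.
\end{enumerate}

\begin{theorem}\label{THM:main}
Let $c>0$. There is an estimate, depending only on $c$, $\epsilon$, $\delta$, and
\begin{equation}\label{EQN:n}
n=\left\lceil\frac{2\ln(2/\delta)}{\ln(1+\epsilon^2/c^2)}\right\rceil
\end{equation}
independent draws from $X$, that is an $(\epsilon,\delta)$-ras for every $X\ge0$ with mean $\mu>0$ and standard deviation at most $c\mu$.
\end{theorem}

Since $\ln(1+t)\ge t/(1+t)$ for $t>0$, we have $n\le\lceil 2(c^2\epsilon^{-2}+1)\ln(2/\delta)\rceil$, which is at most~\eqref{EQN:huber}. So Theorem~\ref{THM:main} contains Huber's theorem for all $c$, $\epsilon$, and $\delta$.

Several ingredients come from earlier work. Ruling out a candidate mean when a product of nonnegative factors is large is the betting, or e-value, approach to confidence sets~\cite{wsr}. It is used under variance bounds in~\cite{wr,fjw}. The pairing of two parabolas goes back to Catoni~\cite{catoni}, whose envelopes are compatible because $(1+t+t^2/2)(1-t+t^2/2)\ge1$.

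The closest work in method is that of van Parys and Zwart~\cite{vpz}. For additive error $\Delta$ and a known variance bound $\sigma^2$, they show that the best error exponent is $\frac12\ln(1+\Delta^2/\sigma^2)$, the additive analogue of~\eqref{EQN:n}. Their Lemma~2 requires a lower bound on the product of two mirror-image parabolas, and Lemma~\ref{LEM:pair}(ii) below is a scale version of that condition. They select the parabolas by a convex program and then fit a monotone influence function between the resulting envelopes. Their result does not cover relative error, where the bound $\sigma=c\mu$ is unknown. The quantity $1+\epsilon^2/c^2$ also arises from Nishiyama's sharp bound on the Hellinger distance for given means and variances~\cite{nishiyama}, whose proof involves a product of two quadratics as well.

What we add is an unequal weighting of the two parabolas, under which the product bound for relative error is an instance of Cauchy--Schwarz. None of the cited results is used in the proof.

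Section~\ref{SEC:product} defines the estimate and contains the entire proof of Theorem~\ref{THM:main}. Section~\ref{SEC:computation} explains how to evaluate the estimate, and Section~\ref{SEC:numbers} compares the sample counts.

\section{Product estimators}\label{SEC:product}

Set
\[
u(x)=1+\frac{\epsilon}{c^2}(x-1),\qquad
v(x)=1-\frac{\epsilon}{c^2}(x-1),\qquad
q=1+\frac{\epsilon^2}{c^2}.
\]
The squares of $u$ and $v$ are the functions from the usual proof of Cantelli's inequality, which bounds the chance that $X/\mu\ge1+\epsilon$, and the chance that $X/\mu\le1-\epsilon$, by $1/q$. Average each of $u^2/q$ and $v^2/q$ with the constant $1$, using the weights $a=(1+\epsilon)/2$ and $b=(1-\epsilon)/2$ in opposite orders:
\[
f(x)=a+\frac{b\,u(x)^2}{q},\qquad g(x)=b+\frac{a\,v(x)^2}{q}.
\]
Both parabolas are positive. Each is small on average, but they cannot both be small at points whose ratio is $a/b$ or more.

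\begin{lemma}\label{LEM:pair}
For $X$ as in Theorem~\ref{THM:main},
\begin{enumerate}
\item[(i)] $\bbE[f(X/\mu)]\le1$ and $\bbE[g(X/\mu)]\le1$;
\item[(ii)] $f(y)g(z)\ge q$ whenever $by\ge az$.
\end{enumerate}
\end{lemma}

\begin{proof}
Each of $u(X/\mu)$ and $v(X/\mu)$ has mean $1$ and variance at most $\epsilon^2/c^2$, and so has second moment at most $q$. As $a+b=1$, this gives (i).

For (ii), write $u=u(y)$ and $v=v(z)$. From $a+b=1$ and $a-b=\epsilon$,
\[
bu+av=q+\frac{\epsilon}{c^2}(by-az)\ge q.
\]
By the Cauchy--Schwarz inequality,
\[
f(y)g(z)=\left(\frac{bu^2}{q}+a\right)\left(b+\frac{av^2}{q}\right)\ge\frac{(bu+av)^2}{q}\ge q.\qedhere
\]
\end{proof}

For a candidate mean $m>0$, a large value of $F(m)=\prod_{i=1}^n f(X_i/m)$ is evidence against $m$. Our estimate is the lower edge of the surviving candidates, scaled up by $1+\epsilon$:
\[
\hat\mu=(1+\epsilon)L,\qquad L=\inf\{m>0:F(m)<2/\delta\}.
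\]
Take $L=0$ if no candidate survives. Since $F$ is continuous, the infimum may be taken over rational $m$, so $L$ is measurable.

\begin{proof}[Proof of Theorem~\ref{THM:main}]
Let $G=\prod_{i=1}^n g(X_i/\mu)$. By (i) and independence, $F(\mu)$ and $G$ have mean at most $1$. By Markov's inequality and the union bound, with probability at least $1-\delta$ both are less than $2/\delta$. Suppose that this happens.

Then $\mu$ survives, so $L\le\mu$. Now let $0<m\le(b/a)\mu$. Since $X_i\ge0$, we have $bX_i/m\ge aX_i/\mu$ for every $i$, so (ii) and~\eqref{EQN:n} give
\[
F(m)\,G\ge q^n\ge(2/\delta)^2 .
\]
Hence $F(m)>2/\delta$, and $m$ does not survive. Therefore $(b/a)\mu\le L\le\mu$. Multiplying by $1+\epsilon$ gives $(1-\epsilon)\mu\le\hat\mu\le(1+\epsilon)\mu$.
\end{proof}

\section{Computation}\label{SEC:computation}

The proof did not need $F$ to be monotone, but monotonicity helps in finding $L$. To obtain it, replace $u$ by $\max\{u,0\}$ in the definition of $f$. This does not increase $u^2$ and does not decrease $bu+av$, so the proofs of Lemma~\ref{LEM:pair} and Theorem~\ref{THM:main} still apply. Now $F$ is nonincreasing.

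Let $M=\max_i X_i$. If $M=0$, then $L=0$. Otherwise, put
\[
K=1+\frac{c^2}{\epsilon}\sqrt{\frac{2^nq}{b\delta}}.
\]
Since $f\le1$ on $[0,1]$, we have $F(M)\le1$. Since $f>1/2$ everywhere and $f(K)>2^n/\delta$, we have $F(M/K)>2/\delta$. So $L\in[M/K,M]$. Bisection on $\ln m$ costs $O(n)$ operations per step, and after $k$ steps it gives a value in $[e^{-\eta}L,L]$, where $\eta=2^{-k}\ln K$.

The gap between~\eqref{EQN:n} and~\eqref{EQN:huber} is enough to pay for stopping after finitely many steps. Run the method with $\epsilon'=\epsilon\sqrt{1-\epsilon^2}\le\epsilon-\epsilon^3/2$ in place of $\epsilon$. The number of samples is still at most~\eqref{EQN:huber}, because
\[
c^2(\epsilon')^{-2}+1\le(c^2\epsilon^{-2}+1)(1-\epsilon^2)^{-1}.
\]
Stop once $\eta\le\epsilon^3/2$. With probability at least $1-\delta$, the ratio of the output to $\mu$ is at most $1+\epsilon'\le1+\epsilon$ and at least $e^{-\eta}(1-\epsilon')\ge1-\epsilon'-\eta\ge1-\epsilon$.

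\section{Numerical Comparison}\label{SEC:numbers}

Before rounding, the counts~\eqref{EQN:huber} and~\eqref{EQN:n} are multiples of $\ln(2/\delta)$. Table~\ref{TBL:1} evaluates the multipliers next to the normal benchmark $2c^2\epsilon^{-2}$. The saving is modest for small $\epsilon$ and becomes substantial when only a coarse approximation is wanted.

\begin{table}[ht]
\centering
\caption{Samples per unit of $\ln(2/\delta)$, computed from the formulas.}\label{TBL:1}
\smallskip
\begin{tabular}{ccccc}
\hline
$c$ & $\epsilon$ & Bound~\eqref{EQN:huber} & Theorem~\ref{THM:main} & $2c^2\epsilon^{-2}$\\
\hline
2 & 0.10 & 810.1 & 801.0 & 800\\
2 & 0.25 & 138.7 & 129.0 & 128\\
1 & 0.50 & 13.3 & 9.0 & 8\\
\hline
\end{tabular}
\end{table}

\section{Conclusion}

Huber's bound follows from two facts about a pair of parabolas. Each has expectation at most $1$ when the data are divided by the true mean. Their product is at least $1+\epsilon^2/c^2$ when the first is given a candidate that is too small by a factor of $(1-\epsilon)/(1+\epsilon)$. The first fact keeps the true mean among the surviving candidates, and the second removes every candidate that is too small. The resulting count is never larger than~\eqref{EQN:huber}, although we do not claim that it is the least possible.

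\end{document}
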